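# The Optimal Delay-Power Tradeoff to Within One Timeslot for Arbitrary I.I.D. Arrivals and Shannon or Monomial Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine to within one timeslot the optimal tradeoff between average delay and average power, for a link with an unlimited buffer and real-valued transmission rates. The arrivals are i.i.d., with any distribution of finite mean. The power function is convex and must satisfy a complete monotonicity condition, which holds for Shannon power and for every monomial $s^p$ with $p>1$. We give a formula $D_0$, built from an explicit power series, such that the minimum delay lies between $D_0$ and $D_0+1$ under every power constraint. The arrivals enter only through their Laplace transform, and they enter monotonically. Hence, among all distributions with a given mean and variance, on-off traffic is the worst to within one timeslot. If the peak is also limited, nearly constant traffic with peak-size bursts is the best to the same accuracy. The condition on the power function is necessary for the ordering by Laplace transforms, even if any constant gap is allowed. For finite-state Markov arrivals and bandwidths, the formula holds with a gap that depends only on the Markov model.

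## I. Introduction

A transmitter with a convex power function saves energy by holding data back and sending it at a steadier rate. In this paper, we ask how much delay a given power budget forces, and how the answer depends on the distribution of the traffic.

The problem is a Constrained Markov Decision Process (CMDP), studied since [1], [2]. Much is known about the structure of its solution. For integer rates and a finite buffer, the optimal policy is threshold-based and the tradeoff curve is piecewise linear. This is shown for Bernoulli arrivals in [3], for general bounded i.i.d. arrivals in [4], and for Markov arrivals in [5]. These works obtain the curve numerically, one distribution at a time.

Less is known about the value of the solution. When the power exceeds its minimum by $\varepsilon$, the delay is $\Omega(\varepsilon^{-1/2})$ for strictly convex power [2], and $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ is achievable [6]. Asymptotic lower bounds for integer rates are given in [7], and the small-delay limit is treated in [8]. An approximate closed form appears in [9]. For birth-death queues, there is an exact recursive solution [10], and there are bounds that match up to a constant factor when the arrival rate is controlled [11]. We know of no published expression whose error is bounded uniformly over arrival distributions and power constraints.

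Chen, Chen, Lee and Shroff [4] observe numerically that the delay grows with the variance of the arrivals, and they leave the characterization of this effect open. We address both the value of the curve and this question, for an unlimited buffer, real-valued rates, and power functions satisfying Condition (CM) of Section II. Our main result, Theorem 2, is
$$D_0(P_{\rm th})\le D^*(P_{\rm th})\le D_0(P_{\rm th})+1$$
for every i.i.d. arrival process of finite mean and every power constraint $P_{\rm th}$. No bound on the burst size and no second moment is needed. As a consequence, for equal means, a smaller Laplace transform $\mathbb E e^{-\theta a}$ gives a lower curve, up to one timeslot. At a fixed variance, the most harmful traffic is therefore the one with the most silent timeslots.

The method is to build a potential function that is a positive sum of exponentials. The converse and the achievability then both follow from $e^u\ge1+u$. Several ingredients are borrowed. Steady-state measures are the standard tool for CMDPs [12]. The conjugate form of the optimality equation and approximation by bounded holding costs are used in [10]. Our power series is a weighted version of the generating functions of trees [13]. The arrival statistic is the effective capacity functional of [14], applied to the source instead of the channel.

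Section II describes the model. Section III proves the formula, and Section IV shows how to evaluate it. Section V studies the effect of the arrival process, and Section VI concludes.

## II. System Model

An amount $a[n]\ge0$ of data arrives at the end of timeslot $n$. The $a[n]$ are i.i.d. with mean $\lambda\in(0,\infty)$. The buffer is unlimited and initially empty. Given the backlog $q[n]$, a causal and possibly randomized policy transmits a real amount $s[n]\in[0,q[n]]$. The leftover $y[n]$ and the next backlog are
$$y[n]=q[n]-s[n],\qquad q[n+1]=y[n]+a[n].$$

Transmitting $s$ costs power $P(s)\in[0,\infty]$. Throughout, $P$ is convex and lower semicontinuous, $P(0)=0$, $P(s)/s\to\infty$, and $P(S)<\infty$ for some $S>\lambda$.

Long-run averages are upper limits of expected time averages. Let $\mathcal R$ be the set of finite pairs $(p,m)$ for which some policy has average power at most $p$ and average backlog at most $m$. By Little's Law, the minimum average delay is
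$$D^*(P_{\rm th})=\inf\{m/\lambda:(P_{\rm th},m)\in\mathcal R\},$$
with $\inf\emptyset=\infty$. As in [4], the delay is always at least one timeslot.

We describe the arrivals by
$$\eta(\theta)=-\frac1\theta\ln\mathbb E e^{-\theta a},\qquad\theta>0. \tag{1}$$
Since $\theta\eta(\theta)$ is concave and vanishes at $0$, the function $\eta$ is nonincreasing. It goes from $\lambda$ to $d=\operatorname{ess\,inf}a$.

We describe the power function by
$$\Phi(x)=\inf_{s>0}\frac{P(s)+x}{s},\qquad x\ge0. \tag{2}$$
This is the least energy per unit of data when each timeslot carries an overhead $x$. It is continuous, nonnegative, nondecreasing and concave. For $x>0$, the infimum is attained at some rate $r(x)>0$.

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. Except in Theorem 4, we assume the following.

**Condition (CM).** The derivative $\Phi'$ is completely monotone.

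Under (CM), $r(x)=1/\Phi'(x)$ is continuous and nondecreasing. Set $r(0)=r(0+)$. Then
$$P(s)\ge s\Phi(x)-x\qquad(s,x\ge0), \tag{3}$$
with equality if $s=r(x)$, and also if $x=0$ and $s\le r(0)$. For the last case, lower semicontinuity gives $P(r(0))\le r(0)\Phi(0)$, and convexity extends this to smaller $s$.

Condition (CM) holds whenever $1/(sP''(s))$ is completely monotone. Indeed, $x=rP'(r)-P(r)$, so
$$\Phi'=\frac1r,\qquad-\frac{d}{dx}=-\frac1{rP''(r)}\frac d{dr}.$$
The operator on the right preserves completely monotone functions of $r$. This covers Shannon power $P(s)=e^{\kappa s}-1$, every monomial $s^p$ with $p>1$, and their positive multiples. A fixed-rate link, with $P=0$ on $[0,S]$ and $P=\infty$ beyond, also satisfies (CM), because $\Phi(x)=x/S$.

## III. Optimal Delay-Power Tradeoff to Within One Timeslot

We first reduce the problem to steady states. We then construct a power series and use it to bound the Lagrangian relaxation from both sides. Finally we return to the constrained problem.

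### A. Steady State Analysis

A *steady state* is a random triple $(y,a,y')$ such that

- $a$ has the arrival distribution and is independent of $y$;
- $0\le y'\le y+a$;
- $y'$ has the same distribution as $y$.

We write $q=y+a$ and $s=q-y'$. If $\mathbb Eq<\infty$, then $\mathbb Es=\lambda$ and $\mathbb Eq=\mathbb Ey+\lambda$.

**Lemma 1.**

1. A finite pair $(p,m)$ belongs to $\mathcal R$ if and only if some steady state has $\mathbb EP(s)\le p$ and $\mathbb Eq\le m$. The set $\mathcal R$ is closed and convex.
2. Fix $c>0$ and let $\ell_M(y)=M(1-e^{-cy/M})$. Suppose that $M_j\to\infty$ and $J_j\to J<\infty$. Suppose also that, for each $j$, some policy keeps the long-run average of $P(s[n])+\ell_{M_j}(y[n])$ at most $J_j$. Then some steady state has $\mathbb E[P(s)+cy]\le J$.

*Proof:* See Appendix A. ∎

### B. Power Series for the Lagrangian Relaxation Problem

Choose $h>0$ and $N>0$ such that
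$$M=N-\lambda\Phi(N)>0.$$
Since $\Phi(N)\le(P(S)+N)/S$, we have $M\to\infty$ as $N\to\infty$.

By Bernstein's theorem [15], (CM) gives $\Phi(x)=\Phi(0)+bx+\int_0^\infty(1-e^{-xt})\Pi(dt)$, with $b\ge0$ and $\Pi$ a positive measure. Expanding the exponential shows that
$$F(w):=\Phi(N)-\Phi(N-w)=\sum_{j\ge1}\varphi_jw^j\quad(0\le w\le N),\qquad\varphi_j=\frac{|\Phi^{(j)}(N)|}{j!}.$$
By concavity, $\lambda\varphi_1\le\lambda\Phi(N)/N<1$.

Put $\eta_k=\eta(kh)$. Define formal series $A(z)=\sum_{k\ge1}A_kz^k$ and $B(z)=\sum_{k\ge1}B_kz^k$ by
$$B(z)=F(A(z)),\qquad A(z)=z+\sum_{k\ge1}\eta_kB_kz^k. \tag{4}$$
Comparing coefficients gives the recursion
$$B_1=\frac{\varphi_1}{1-\varphi_1\eta_1},\qquad B_k=\frac{\sum_{j=2}^k\varphi_j\,[z^k]A(z)^j}{1-\varphi_1\eta_k}\quad(k\ge2). \tag{5}$$
The numerator involves only $A_1,\dots,A_{k-1}$. By induction, all coefficients are nonnegative and are nondecreasing in every $\eta_k$. Define
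$$\rho=\rho(N,h)=\sup\{z\ge0:A(z)\le N\}. \tag{6}$$
Since the coefficients are nonnegative, $\rho\le A(\rho)\le N$, and (4) holds numerically on $[0,\rho]$.

The next lemma lets us handle the constraint that the leftover cannot be negative.

**Lemma 2.** We have $\rho>0$. Moreover, $x_0=N-A(\rho)$ satisfies $x_0=0$ or $r(x_0)\le d$.

*Proof:* See Appendix B. ∎

The series defines a policy $\pi_{N,h}$. Let $x(y)=N-A(\rho e^{-hy})$. The function $y+r(x(y))$ increases continuously from $r(x_0)$ to infinity. If $q\ge r(x_0)$, the policy leaves the unique $y\ge0$ with
$$y+r(x(y))=q.$$
Otherwise it transmits everything.

Whenever $q\ge d$, equality holds in (3) for $s=q-y$ and $x=x(y)$. This is clear in the first case. In the second case $d\le q<r(x_0)$, so Lemma 2 gives $x(0)=0$, and $s<r(0)$.

**Lemma 3.**

1. Every steady state with $\mathbb Eq<\infty$ satisfies
$$\rho\,e^{-h\mathbb Eq}\le\rho\,\mathbb Ee^{-hq}\le M+\mathbb EP(s). \tag{7}$$
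2. We have $\rho\ge M$. Under $\pi_{N,h}$, the long-run average of $P(s[n])+\rho(1-e^{-hy[n]})$ is at most $\rho-M$.

*Proof:* For $0\le z\le\rho$, $x=N-A(z)$ and $s\ge0$, equation (4) gives
$$\sum_kB_kz^k(\eta_k-s)=A(z)-z-sB(z)=[s\Phi(x)-x]+N-s\Phi(N)-z. \tag{8}$$
Define
$$W(y)=\sum_k\frac{B_k\rho^k}{kh}e^{-khy},\qquad U(q)=\sum_k\frac{B_k\rho^k}{kh}e^{-kh(q-\eta_k)}.$$
Then $0\le W\le B(\rho)/h<\infty$. By (1), $\mathbb EU(y+a)=W(y)$ for every $y\ge0$.

1) Fix $q$ and $s\le q$, and put $z=\rho e^{-hq}$. Using (1), then $e^u\ge1+u$, and then (8) and (3), we get
$$
\begin{aligned}
\mathbb EW(q-s+a)-W(q)&=\sum_k\frac{B_kz^k}{kh}\left(e^{kh(s-\eta_k)}-1\right)\\
&\ge\sum_kB_kz^k(s-\eta_k)\\
&\ge z+s\Phi(N)-N-P(s).
\end{aligned}
$$
In a steady state the left side has mean zero and $\mathbb Es=\lambda$. This proves the second inequality in (7). The first is Jensen's inequality.

2) Let $q\ge d$, let $y$ and $s$ be chosen by $\pi_{N,h}$, and now put $z=\rho e^{-hy}$. Since equality holds in (3),
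$$
\begin{aligned}
U(q)-W(y)&=\sum_k\frac{B_kz^k}{kh}\left(e^{kh(\eta_k-s)}-1\right)\\
&\ge\sum_kB_kz^k(\eta_k-s)\\
&=P(s)+N-s\Phi(N)-z.
\end{aligned}
$$
For $n\ge1$ we have $q[n]\ge d$ almost surely, and $\mathbb EU(q[n])=\mathbb EW(y[n-1])$. Summing over $n$ and using $\sum_{n=1}^T\mathbb Es[n]\le\lambda T$ gives
$$\frac1T\sum_{n=1}^T\mathbb E\left[P(s[n])+\rho\left(1-e^{-hy[n]}\right)\right]\le\rho-M+\frac{W(0)}T.$$
The left side is nonnegative, so both claims follow as $T\to\infty$. ∎

The two bounds use the same series. One is evaluated before the transmission and the other after it, which is the source of the gap of one timeslot.

For $c>0$, the value of the Lagrangian relaxation is $J^*(c)=\inf\{p+cm:(p,m)\in\mathcal R\}$.

**Theorem 1.** Assume (CM), fix $c>0$, and take $h=c/M$. Then
$$J^*(c)-c\lambda\le\liminf_{N\to\infty}(\rho-M)\le\limsup_{N\to\infty}(\rho-M)\le J^*(c).$$

*Proof:* For $(p,m)\in\mathcal R$, Lemma 1 and (7) give $\rho-M\le(M+p)e^{cm/M}-M$. The right side tends to $p+cm$, which proves the last inequality.

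For the first, suppose that $\rho-M\to J<\infty$ along a subsequence. Since $\rho\ge M$, we have $\rho(1-e^{-hy})\ge\ell_M(y)$. Lemmas 3 and 1 give a steady state with $\mathbb E[P(s)+cy]\le J$. Hence $J^*(c)\le J+c\lambda$. ∎

### C. Optimal Tradeoff for the Constrained Problem

Define
$$\boxed{\;D_0(P_{\rm th})=\sup_{h>0,\;N>\lambda\Phi(N)}\ \frac1{\lambda h}\,\ln\frac{\rho(N,h)}{N-\lambda\Phi(N)+P_{\rm th}}\;} \tag{9}$$

**Theorem 2.** Assume (CM). For every i.i.d. arrival process with mean $\lambda$ and every $P_{\rm th}\ge0$,
$$D_0(P_{\rm th})\le D^*(P_{\rm th})\le D_0(P_{\rm th})+1.$$
In particular, $D^*$ is finite exactly when $D_0$ is finite.

*Proof:* The lower bound follows from (7) and Lemma 1.

Suppose that $D_0=D_0(P_{\rm th})$ is finite. Fix $c>0$ and take $h=c/M$. By (9),
$$\rho-M\le(M+P_{\rm th})e^{c\lambda D_0/M}-M\longrightarrow P_{\rm th}+c\lambda D_0.$$
Theorem 1 therefore gives
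$$J^*(c)\le P_{\rm th}+c\lambda(D_0+1)\qquad\text{for all }c>0. \tag{10}$$
In particular, $\mathcal R$ is nonempty.

Suppose that $(P_{\rm th},\lambda(D_0+1))\notin\mathcal R$. Since $\mathcal R$ is closed and convex, some linear functional is strictly smaller at this point than its infimum on $\mathcal R$. Its weights are nonnegative, because $\mathcal R$ is closed under increasing either coordinate. Since $\mathcal R$ lies in the nonnegative quadrant, we may increase both weights slightly and keep the strict inequality. With both weights positive, this contradicts (10). ∎

The constant $1$ cannot be reduced. If $a\equiv\lambda$, then (8) with $s=\lambda$ and (3) give $\rho\le M+P(\lambda)$. Hence $D_0=0$ and $D^*=1$ for $P_{\rm th}\ge P(\lambda)$.

For the fixed-rate link, $A$ has a single term, and
$$D_0(0)=\sup_{h>0}\frac1{\lambda h}\ln\frac{S-\eta(h)}{S-\lambda}.$$
If the arrivals have variance $\sigma^2$, the expression tends to $\sigma^2/(2\lambda(S-\lambda))$ as $h\to0$. This is Kingman's bound on the waiting time [16], so Theorem 2 can be read as its counterpart for an optimally controlled queue.

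For integer arrivals, integer rates can be enforced by rounding. Draw one uniform $u\in[0,1)$ and replace every $y[n]$ by $\lfloor y[n]+u\rfloor$. The mean backlog is unchanged, and each $s[n]$ is rounded without bias to an adjacent integer. For $P(s)=e^{\kappa s}-1$, Hoeffding's lemma shows that delay $D_0(P_{\rm th})+1$ is then achieved with power at most $e^{\kappa^2/8}(1+P_{\rm th})-1$.

## IV. Algorithm to Evaluate the Formula

The number $\rho$ is found without any search over policies. By (6), it is the decreasing limit, as $K\to\infty$, of the positive root of $\sum_{k\le K}A_kz^k=N$.

For $P(s)=e^s-1$, the recursion simplifies. Put $R=r(N)$, so that $\Phi(N)=e^R$ and $N=(R-1)e^R+1$. Let $L(z)=-\ln(1-e^{-R}B(z))$. Since $\Phi'=1/\ln\Phi$, differentiating (4) gives
$$A'=(R-L)B',\qquad(e^R-B)L'=B'.$$
Comparing coefficients yields Algorithm 1, where $\delta_{k1}$ is the Kronecker symbol.

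**Algorithm 1: Evaluating $\rho$ for Shannon power**

1. Input $R$, $h$ and $K$, where $N=(R-1)e^R+1>\lambda e^R$.
2. For $k=1,\dots,K$, compute
$$B_k=\frac{\delta_{k1}+\frac1k\sum_{j<k}jB_jL_{k-j}}{R-\eta(kh)},\qquad L_k=e^{-R}\Big(B_k+\frac1k\sum_{j<k}jL_jB_{k-j}\Big).$$
3. Output the positive root of $z+\sum_{k\le K}\eta(kh)B_kz^k=N$.

Step 2 takes $O(K^2)$ arithmetic operations and $K$ values of the Laplace transform. With $h=c/M$, letting $K\to\infty$ and then $R\to\infty$ locates $J^*(c)$ as in Theorem 1. We do not claim a rate of convergence for these limits.

## V. Effect of the Arrival Process

We first compare arrival distributions and identify the extreme ones for a given variance. We then show that (CM) is needed for the comparison. Finally we allow memory in the arrivals and the channel. A subscript on $D^*$ indicates the arrival distribution.

### A. Effect of the Variance

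Given $\lambda$ and $\sigma^2>0$, define two distributions with this mean and variance.

- The *on-off* arrival $a_{\rm on}$ takes the values $0$ and $a_+=\lambda+\sigma^2/\lambda$.
- For $a_{\max}\ge a_+$, the *peak-burst* arrival $a_{\rm pk}$ takes the values $a_-=\lambda-\sigma^2/(a_{\max}-\lambda)$ and $a_{\max}$.

**Theorem 3.** Assume (CM). The following hold at every power constraint.

1. If $\mathbb Ea=\mathbb Ea'$ and $\mathbb Ee^{-\theta a}\le\mathbb Ee^{-\theta a'}$ for all $\theta>0$, then $D^*_a\le D^*_{a'}+1$.
2. If $a$ has mean $\lambda$ and variance $\sigma^2$, then $D^*_a\le D^*_{a_{\rm on}}+1$.
3. If in addition $a\le a_{\max}$, then $D^*_a\ge D^*_{a_{\rm pk}}-1$.

*Proof:* In 1), every $\eta_k$ is at least as large for $a$ as for $a'$. By (5), so is every $A_k$. Hence $\rho$ and $D_0$ are no larger for $a$, and Theorem 2 applies.

Parts 2) and 3) follow from 1) and the classical moment bounds on Laplace transforms [17], whose proof we recall. Let $f(x)=e^{-\theta x}$, so that $f'''<0$. Let $Q$ be the quadratic that meets $f$ at $0$ and is tangent to it at $a_+$. For $x\ge0$, the interpolation error is
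$$f(x)-Q(x)=\tfrac16f'''(\zeta)\,x(x-a_+)^2\le0$$
for some $\zeta$. Thus $\mathbb Ef(a)\le\mathbb EQ(a)=\mathbb EQ(a_{\rm on})=\mathbb Ef(a_{\rm on})$.

Similarly, the quadratic that meets $f$ at $a_{\max}$ and is tangent at $a_-$ lies below $f$ on $[0,a_{\max}]$. This gives $\mathbb Ef(a)\ge\mathbb Ef(a_{\rm pk})$. ∎

The variance thus bounds the curve from above. It does not order the curves, as we now show for $P$ finite and strictly convex.

Fix $P_{\rm th}>P(\lambda)$ and serve $a_{\rm pk}$ by $s=\min(q,S)$. The mean leftover is at most $\sigma^2/(2(S-\lambda))$ by [16]. Since $a_-\le s\le S$, the power is at most
$$P(a_-)+(\lambda-a_-)\frac{P(S)-P(a_-)}{S-a_-},$$
which tends to $P(\lambda)$ as $a_{\max}\to\infty$. As $S$ is arbitrary, $D^*_{a_{\rm pk}}(P_{\rm th})\to1$, whatever the variance.

In contrast, every fixed nonconstant distribution has $D^*\to\infty$ as $P_{\rm th}\downarrow P(\lambda)$. Otherwise Lemma 1 and strict convexity would give a steady state with $s\equiv\lambda$. That would force $\mathbb Ee^{\lambda-a}=1$, contrary to Jensen's inequality. So, at a suitable power constraint, a source of arbitrarily large variance can beat a source of arbitrarily small positive variance by any number of timeslots.

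### B. Necessity of the Condition on the Power Function

**Theorem 4.** Let $P$ satisfy the assumptions of Section II other than (CM). Suppose that there is a constant $C$ with the following property: whenever $a$ and $a'$ are finitely supported, have the same mean in $(0,S)$, and satisfy $\mathbb Ee^{-\theta a}\le\mathbb Ee^{-\theta a'}$ for all $\theta>0$, we have $D_a^*\le D_{a'}^*+C$ at every power constraint. Then (CM) holds.

*Proof:* See Appendix C. ∎

For each power function, the ordering by Laplace transforms therefore either holds to within one timeslot or fails by an unbounded amount.

### C. Markov Arrivals and Channels

Let $X[n]$ be a stationary irreducible Markov chain on a finite set, with transition probabilities $p_{ij}$. State $i$ carries an arrival $a_i\ge0$ and a channel factor $\xi_i>0$. We normalize $\mathbb E\xi=1$ and put $\lambda=\mathbb Ea>0$.

In timeslot $n$ the scheduler observes $X[n]$ and $q[n]=y[n-1]+a_{X[n]}$. Transmitting $s$ in state $i$ costs $\xi_iP(s/\xi_i)$. For Shannon power, $\xi_i$ is the available bandwidth. For $P(s)=s^p$, this is fading with power gain $\xi_i^{p-1}$.

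Let $\psi(\theta)$ be the number for which the matrix $\big(p_{ij}e^{-\theta a_j+\psi(\theta)\xi_j}\big)$ has spectral radius one. Define $D_0$ by (4), (6) and (9), with $\eta(\theta)=\psi(\theta)/\theta$.

**Theorem 5.** There is a finite constant $C$, depending only on $(p_{ij},a_i,\xi_i)$, such that
$$D_0(P_{\rm th})-C\le D^*(P_{\rm th})\le D_0(P_{\rm th})+C$$
for every power function of Section II satisfying (CM) and every $P_{\rm th}\ge0$.

*Proof:* See Appendix D. ∎

## VI. Conclusion

For a link with an unlimited buffer, real-valued rates and a power function satisfying (CM), we obtained the optimal delay-power tradeoff to within one timeslot for every i.i.d. arrival distribution of finite mean. To that accuracy, curves of equal mean are ordered by the Laplace transform, and on-off traffic is the worst for a given variance. Condition (CM) is necessary for this ordering. The formula extends, with a model-dependent constant, to finite-state Markov arrivals and channel factors. Finite buffers, general finite rate tables, and fading gains under Shannon power are not covered.

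## Appendix A: Proof of Lemma 1

We use one compactness fact. Take a sequence of triples $(y,a,y')$ that satisfy the first two conditions of a steady state. Suppose that the laws of $y'$ are tight, and that the total variation distance between the laws of $y$ and $y'$ tends to zero. Then a subsequence converges weakly. Independence and the closed constraint $0\le y'\le y+a$ pass to the limit, so the limit is a steady state. For any nonnegative lower semicontinuous function, the expectation in the limit is at most the lower limit of the expectations.

Given a policy, sample $(y[n-1],a[n-1],y[n])$ at a uniformly random $n\in\{1,\dots,T\}$. This triple satisfies the first two conditions, and the total variation distance is at most $1/T$.

1) If the policy has finite average backlog, these triples are tight. Letting $T\to\infty$ gives a steady state with no larger power and backlog.

Conversely, take a steady state. Run a virtual queue $\hat q$, started from the law of $q$ and fed by the actual arrivals, and draw $\hat s$ from the conditional law of $s$ given $q$. This queue is stationary. Let the actual system transmit $\min(\hat s[n],q[n])$. By induction $q[n]\le\hat q[n]$. Since $P$ is nondecreasing, the actual power is also no larger than the virtual power.

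Mixtures of steady states are steady states, so $\mathcal R$ is convex. The compactness fact shows that it is closed.

2) For the $j$th policy, choose $T_j\ge j$ so that the expected time average is at most $J_j+1/j$. The sampled triples satisfy
$$\Pr\{y'>t\}\le\frac{J_j+1/j}{\ell_{M_j}(t)}\longrightarrow\frac J{ct},$$
so they are tight. The function $\ell_M(y)$ increases to $cy$ as $M\to\infty$. A limiting steady state therefore has $\mathbb E[P(s)+\ell_M(y')]\le J$ for every fixed $M$. Monotone convergence completes the proof. ∎

## Appendix B: Proof of Lemma 2

Suppose that $x_0>0$ and $r(x_0)>d$. We will find $z_1>\rho$ with $A(z_1)<N$, contrary to (6). This also rules out $\rho=0$, since in that case $x_0=N$ and $r(N)=1/\varphi_1>\lambda\ge d$.

Choose $K\ge1$ with $\eta_K<r(x_0)$. Then choose $\delta\in(0,x_0)$ so small that
$$\kappa:=F'(A(\rho)+\delta)=\frac1{r(x_0-\delta)}$$
satisfies $\kappa\eta_K<1$.

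Let $A^{[m]}$ and $B^{[m]}$ be the truncations at degree $m$. For $z\ge\rho$, put $\Delta_m(z)=A^{[m]}(z)-A^{[m]}(\rho)$.

The series $F(A^{[m]})$ agrees with $B$ up to degree $m$. Hence $F(A^{[m]})-B^{[m]}$ has nonnegative coefficients, and it is nondecreasing in $z$. Whenever $\Delta_m(z)\le\delta$, it follows that
$$B^{[m]}(z)-B^{[m]}(\rho)\le F(A^{[m]}(z))-F(A^{[m]}(\rho))\le\kappa\Delta_m(z).$$
For $k>K$ we have $A_k\le\eta_KB_k$. So, for $m\ge K$ and under the same condition,
$$\Delta_m(z)\le\Delta_K(z)+\kappa\eta_K\Delta_m(z). \tag{11}$$

Choose $z_1>\rho$ with $\Delta_K(z_1)<(1-\kappa\eta_K)\delta$. By (11), $\Delta_m$ cannot take the value $\delta$ on $[\rho,z_1]$. It is continuous and vanishes at $\rho$, so $\Delta_m(z_1)<\delta$ for all $m\ge K$. Letting $m\to\infty$ gives $A(z_1)\le A(\rho)+\delta<N$. ∎

## Appendix C: Proof of Theorem 4

We test the ordering on rare large bursts, whose optimal cost is governed by $G(x)=\int_0^x\Phi$. Let $Z>0$ be finitely supported. Let $a=Z/c$ with probability $\delta$, and $a=0$ otherwise.

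**Part I. Lower bound on the cost.** Put $G_t(x)=\int_0^x\min(\Phi,t)$. This function is Lipschitz. It is also convex and zero at the origin, hence superadditive. By (2),
$$P(s)+cq\ge s\Phi(cq)\ge\frac{G_t(cq)-G_t(cy')}c.$$
In a steady state with finite mean,
$$\mathbb E[G_t(cq)-G_t(cy')]=\mathbb E[G_t(cy+ca)-G_t(cy)]\ge\mathbb EG_t(ca).$$
Lemma 1 does not use (CM). Applying it and letting $t\to\infty$ gives
$$\frac c\delta J_a^*(c)\ge\mathbb EG(Z). \tag{12}$$

**Part II. Upper bound on the cost.** Consider one burst of size $x/c$. Fix an integer $m$ and put $x_j=jx/m$. While the remaining amount $q$ satisfies $x_{j-1}<cq\le x_j$, transmit $\min(r(x_j),\,q-x_{j-1}/c)$ per timeslot.

Stage $j$ lasts at most $x/(mc\,r(x_j))+1$ timeslots. Each of them costs at most $P(r(x_j))+x_j=r(x_j)\Phi(x_j)$. Hence $c$ times the total cost of the burst is at most
$$\frac xm\sum_{j=1}^m\Phi(x_j)+O(c).$$

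Serve the bursts one at a time, in order of arrival. For fixed $c$ and $m$ their service times are bounded, so by [16] the mean wait of a burst is $O(\delta)$. Waiting therefore adds $O(\delta^2)$ to the cost per timeslot. Letting $\delta\to0$, then $c\to0$, and then $m\to\infty$ gives
$$\limsup_{c\to0}\ \limsup_{\delta\to0}\ \frac c\delta J^*_a(c)\le\mathbb EG(Z). \tag{13}$$

**Part III. Complete monotonicity.** Suppose that $\mathbb EZ=\mathbb EZ'$ and $\mathbb Ee^{-\theta Z}\le\mathbb Ee^{-\theta Z'}$ for all $\theta>0$. The corresponding arrivals $a$ and $a'$ are ordered in the same way. For small $\delta$ the hypothesis gives $J_a^*(c)\le J_{a'}^*(c)+c\lambda C$, where $c\lambda=\delta\,\mathbb EZ$. By (12) and (13), $\mathbb EG(Z)\le\mathbb EG(Z')$.

Fix $x,t>0$ and $k\ge2$, and let $I$ be binomial with parameters $(k,1/2)$. Let $Z$ and $Z'$ be distributed as $x+tI$ given that $I$ is odd and even, respectively. For every function $f$,
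$$\mathbb Ef(Z')-\mathbb Ef(Z)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kjf(x+jt).$$
This vanishes for linear $f$. For $f(x)=e^{-\theta x}$ it equals $2^{1-k}e^{-\theta x}(1-e^{-\theta t})^k\ge0$. It is therefore nonnegative for $f=G$. In other words, all $k$th differences of $G$ have the sign $(-1)^k$, for every $k\ge2$.

A continuous function whose $k$th differences all have one sign has $k-2$ continuous derivatives [18]. Hence $G$ is smooth on $(0,\infty)$, and $(-1)^kG^{(k)}\ge0$ for $k\ge2$. Since $G''=\Phi'$, this is (CM). ∎

## Appendix D: Proof of Theorem 5

We multiply each term of the potential by a state-dependent weight. Log-convex weights give the converse, and log-concave weights give the achievability.

**Part I. The weights.** The logarithm of the spectral radius of $(p_{ij}e^{-\theta a_j+\psi\xi_j})$ is convex in $(\theta,\psi)$ [19]. It is analytic, and its derivative in $\psi$ is at least $\min_j\xi_j$. So $\psi(\theta)$ is well defined, analytic and concave. It satisfies $\psi(0)=0$, $\psi'(0)=\lambda$, and $\psi\ge0$ on $[0,\infty)$. Thus $\eta$ is nonincreasing, from $\lambda$ to some $d\ge0$. The construction (4)–(6) and Lemma 2 used only these properties.

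Let $e^{f_i(\theta)}$ be the positive right eigenvector, normalized by $f_1=0$:
$$\sum_jp_{ij}e^{-\theta a_j+\psi(\theta)\xi_j+f_j(\theta)}=e^{f_i(\theta)}. \tag{14}$$
The $f_i$ are analytic and vanish at $0$. When $p_{ij}>0$, (14) gives $f_j-f_i\le\theta a_j-\ln p_{ij}$. By irreducibility, $|f_i|=O(1+\theta)$.

By Wilkie's theorem [20], any subset of the line that is first-order definable from real constants, arithmetic, order and the exponential function is a finite union of points and intervals. The functions $f_i$ and their derivatives are so definable by (14). Hence $f_i''$ changes sign finitely often. Then $f_i'$ is eventually monotone, and the linear bound on $f_i$ makes it bounded. Therefore $\int_0^\infty|f_i''|<\infty$.

Put $\beta=\max_i\sup_{\theta\ge0}|f_i'|$. Define $\chi$ and $\Gamma$ by
$$\chi(0)=0,\qquad\chi'(\theta)=\beta+\int_\theta^\infty\max_i|f_i''|,\qquad\Gamma=\beta+\chi'(0).$$
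The functions $\chi\pm f_i$ are concave, vanish at $0$, and have slopes in $[0,\Gamma]$.

For a function $\gamma$ with $\gamma(0)=0$, put $A^\gamma(z)=\sum_ke^{\gamma(kh)}A_kz^k$, and define $B^\gamma$ likewise. A convex $\gamma$ is superadditive, and a concave one is subadditive. Expanding $B=F(A)$ therefore gives, coefficient by coefficient,
$$B^\gamma\ge F(A^\gamma)\ \text{ for convex }\gamma,\qquad B^\gamma\le F(A^\gamma)\ \text{ for concave }\gamma. \tag{15}$$

For a function $g$ to be chosen, and with $\theta_k=kh$, define
$$W_j(y)=\sum_k\frac{B_k\rho^k}{\theta_k}e^{(f_j+g)(\theta_k)-\theta_ky},\qquad U_j(q)=\sum_k\frac{B_k\rho^k}{\theta_k}e^{(f_j+g+\xi_j\psi)(\theta_k)-\theta_kq}.$$
By (14),
$$\sum_jp_{ij}U_j(y+a_j)=W_i(y). \tag{16}$$

**Part II. Steady states.** A steady state is now a quadruple $(X,y,X',y')$. Given $(X,y)$, the state $X'$ follows the transition law. Moreover $0\le y'\le q=y+a_{X'}$, and $(X',y')$ has the law of $(X,y)$. The proof of Lemma 1 applies with these finite-valued coordinates added. Part 2 of that lemma also holds with $\ell_M(y)$ and $cy$ multiplied by $\xi$, since $\min_i\xi_i>0$.

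Since $\mathbb E\xi=1$, the equation $\omega_i-\sum_jp_{ij}\omega_j=\xi_i-1$ has a solution with $0\le\omega_i\le\omega_{\max}$. In a steady state with finite mean,
$$\mathbb E[(\xi_X-1)y]=\mathbb E[(\omega_X-\omega_{X'})y]=\mathbb E[\omega_{X'}(y'-y)]=\mathbb E[\omega_{X'}(a_{X'}-s)].$$
Both $a_{X'}$ and $s$ are nonnegative with mean $\lambda$. Using also $q=y'+s$, we obtain
$$|\mathbb E[\xi_Xy]-\mathbb Ey|\le\lambda\omega_{\max},\qquad\mathbb E[\xi_{X'}q]\le\mathbb Eq+\lambda(\omega_{\max}+\xi_{\max}). \tag{17}$$

**Part III. Converse.** Take $g=-\chi-\xi_{\max}\psi$. In state $j$, put $\gamma=f_j+g+\xi_j\psi$. This function is convex, and $-\Gamma'\theta\le\gamma(\theta)\le0$ with $\Gamma'=\Gamma+\lambda\xi_{\max}$. In particular, $U_j$ and $W_j$ are bounded.

Let $z=\rho e^{-hq}$ and $x=N-A^\gamma(z)\ge0$. By $e^u\ge1+u$, then (15), and then (3) at the rate $s/\xi_j$,
$$
\begin{aligned}
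W_j(q-s)-U_j(q)&\ge sB^\gamma(z)-\xi_j\big(A^\gamma(z)-e^{\gamma(h)}z\big)\\
&\ge s\Phi(N)-\xi_jN-\xi_jP(s/\xi_j)+\xi_j\rho e^{-h(q+\Gamma')}.
\end{aligned}
$$
Take a steady state with finite mean and power at most $P_{\rm th}$. By (16), the left side has mean zero. Jensen's inequality with the weight $\xi_{X'}$ gives
$$M+P_{\rm th}\ge\rho\exp\big(-h(\Gamma'+\mathbb E[\xi_{X'}q])\big).$$
By (17), $D^*\ge D_0-C$, where
$$C=\Gamma/\lambda+\omega_{\max}+2\xi_{\max}.$$

**Part IV. Achievability.** Take $g=\chi$ and put $\gamma_j=f_j+\chi$, which is concave. Let $b_j=\lim_{\theta\to\infty}\gamma_j(\theta)/\theta$, so that $b_j\theta\le\gamma_j(\theta)\le\Gamma\theta$ and $b_j\ge0$. Keeping one term of (14) and letting $\theta\to\infty$ gives
$$b_i+a_j\ge b_j+\xi_jd\qquad\text{whenever }p_{ij}>0. \tag{18}$$

For $y\ge b_j$, put $x_j(y)=N-A^{\gamma_j}(\rho e^{-hy})$. This is a continuous increasing function into $[-\infty,N)$. It is finite for $y>b_j$, and $x_j(b_j)\le x_0$. Define
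$$\mathcal S(x)=\begin{cases}\{r(x)\},&x>0,\\ [0,r(0)],&x=0,\\ \{0\},&x<0.\end{cases}$$
Lemma 2 gives $\min\mathcal S(x_j(b_j))\le d$. The graph of $y\mapsto y+\xi_j\mathcal S(x_j(y))$ is a connected increasing curve that tends to infinity. So, for every $q\ge b_j+\xi_jd$, there is a $y\in[b_j,q]$ with
$$s=q-y\in\xi_j\mathcal S(x_j(y)).$$
Use this rule, starting from a dummy leftover $\Gamma$. By (18), it can be applied in every timeslot. Removing the dummy data, as in Appendix A, increases neither the power nor the backlog.

Put $z=\rho e^{-hy}$. Applying $e^u\ge1+u$ to each term gives
$$W_j(y)+\xi_j\big(A^{\gamma_j}(z)-e^{\gamma_j(h)}z\big)\le U_j(q)+sB^{\gamma_j}(z),$$
where the last term is zero if $s=0$. If $x_j(y)\ge0$, apply (15) and the equality case of (3). If $x_j(y)<0$, use $s=0$ and $A^{\gamma_j}(z)>N$. In both cases, with $\rho'=\rho e^{h\Gamma}$,
$$W_j(y)+\xi_jP(s/\xi_j)+\xi_jN-s\Phi(N)-\xi_j\rho'e^{-hy}\le U_j(q).$$

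The initial value $W_i(\Gamma)$ is finite. By (16) and induction, all later expectations are finite and the inequality telescopes. As in Lemma 3, $\rho'\ge M$, and the long-run average of $\xi P(s/\xi)+\xi\rho'(1-e^{-hy})$ is at most $\rho'-M$.

Suppose that $D_0<\infty$ and take $h=c/M$. By (9),
$$\limsup_{N\to\infty}(\rho'-M)\le P_{\rm th}+c(\lambda D_0+\Gamma).$$
Lemma 1 and (17) now give
$$J^*(c)\le P_{\rm th}+c\lambda\,(D_0+\Gamma/\lambda+\omega_{\max}+1)\qquad\text{for all }c>0.$$
Since $\xi_{\max}\ge1$, the separation argument of Theorem 2 yields $D^*\le D_0+C$. ∎
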